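\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\est}{\varepsilon_{est}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sbad}{\mathsf{b}}
\newcommand{\so}{\mathsf{o}}
\newcommand{\sclk}{\mathsf{c}}

\begin{document}

\title{\bf The Last Iterate of Model-based Mirror Ascent Fails,\\ and Only Front-loaded Averages Succeed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-based mirror ascent (MoMA) alternates pessimistic evaluation over a confidence set of transition models with a mirror ascent step at every state. The uniform mixture of its iterates competes with every policy covered by the offline data. We determine how far this guarantee can be strengthened for the entropic mirror map. Even with two actions, a convex confidence set and no estimation error, the normalized values of the iterates can trace any continuous curve whose running averages stay above the value of the covered policy. It follows that the worst-case asymptotic loss of a weighting of the iterates is, up to a factor $\gamma^2$, equal to $1/(1-\gamma)$ times its total variation distance from the non-increasing weightings. Thus tail averaging and linear weights fail, and the last iterate can lose almost the whole range of values. No step size schedule rescues the last iterate, even when an optimal policy generates the data. We also find the worst-case model error and optimization error of the uniform mixture, with asymptotically sharp constants. These last two lower bounds hold for the best iterate under arbitrary step sizes.
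\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks a good policy from a fixed dataset. Such a dataset rarely covers every policy, so the usual goal is to compete with those it does cover. Pessimism achieves this goal in both model-free \citep{xie2021,zanette2021,cheng2022} and model-based \citep{uehara2022} forms. Maximizing a pessimistic value is difficult, and several methods instead alternate between a pessimistic critic and a mirror ascent actor; see \citet{li2026} for a recent account.

The model-based method of this kind is MoMA \citep{hong2024}. At each iteration it finds the worst model for the current policy in a confidence set, and updates the policy at every state with that model's $Q$ function. Let $H=1/(1-\gamma)$ and let $m$ be the number of actions. Theorem 2 of \citet{hong2024} bounds the suboptimality of the uniform mixture of $T$ iterates, relative to a covered policy $\pi^\dagger$, by
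\begin{equation}\label{eq:source}
\gamma(H^2+H^3)\,C_{\pi^\dagger}\est+H^2\sqrt{2\log m/T}.
\end{equation}
Here $C_{\pi^\dagger}$ measures coverage and $\est$ is the $L_1$ radius of the confidence set.

One would prefer to return the last iterate. The practical version of MoMA is designed to carry only its latest policy from one iteration to the next, and its synthetic experiment evaluates the policy reached at the end of training. Earlier results suggest that this is safe. In a fixed MDP, policy mirror ascent improves monotonically and its last iterate is nearly optimal \citep{agarwal2021}. Last-iterate guarantees extend to $(s,a)$-rectangular uncertainty sets \citep{lilan2022}. In nonsmooth convex optimization, tail averages have the optimal rate \citep{rakhlin2012}, and so does the last iterate under suitable step sizes \citep{jain2019,zamani2023}.

In this study, we show that none of these improvements is available for MoMA. The analysis behind \eqref{eq:source} says that every running average of the values is asymptotically at least the value of $\pi^\dagger$. We prove that this is essentially the only restriction on the learning curve (Theorem~\ref{thm:curve}). This gives the worst-case loss of every weighting of the iterates: a weighting keeps the guarantee if and only if it has a non-increasing density (Theorem~\ref{thm:weights}). The last iterate fails under every schedule, even with optimal expert data (Theorem~\ref{thm:last}). Finally, we settle both terms of \eqref{eq:source}. For long horizons and many actions, the first can be divided by $2H$ and the second by $2$, and neither can be reduced further (Proposition~\ref{prop:upper} and Theorems~\ref{thm:opt} and~\ref{thm:model}). To our knowledge these lower bounds are new. Appendix~\ref{app:discussion} compares them with the closest work.

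Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:steer} gives the main construction. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} discusses their limits.

\section{Preliminaries}\label{sec:prelim}

\textbf{Markov decision processes and offline RL:} An MDP has a state space $\mathcal S$, a set of $m$ actions, a true transition model $P^*$, a known reward $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu_0$. We write $V_P^\pi(s)$, $Q_P^\pi(s,a)$ and $d_P^\pi$ for the value function, $Q$ function and normalized occupancy measure, and put $V_P^\pi=\E_{s\sim\mu_0}V_P^\pi(s)$. Throughout,
\[
H=\frac1{1-\gamma},\qquad B=\gamma H,\qquad \sigma(\theta)=\frac1{1+e^{-\theta}}.
\]
The data are $n$ independent transitions with $(s_i,a_i)\sim\rho$ and $s_i'\sim P^*(\cdot\mid s_i,a_i)$, where $\rho$ is the occupancy measure of a behavior policy.

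\noindent\textbf{Partial coverage:} A comparator $\pi^\dagger$ is covered if $C_{\pi^\dagger}=\|d_{P^*}^{\pi^\dagger}/\rho\|_\infty$ is finite. Given a class $\cP\ni P^*$, let $\mathcal E_n(P)$ be the average negative log-likelihood of $P$ minus its minimum over $\cP$. The confidence set and its radius are
\[
\cP_{n,\alpha_n}=\{P\in\cP:\mathcal E_n(P)\le\alpha_n\},\qquad
\est=\sup_{P\in\cP_{n,\alpha_n}}\E_\rho\|P(\cdot\mid s,a)-P^*(\cdot\mid s,a)\|_1 .
\]
An instance consists of an MDP, a behavior policy, a class $\cP$ and a covered comparator. We call it \emph{exact} if all models in $\cP$ agree with $P^*$ $\rho$-almost everywhere. In an exact instance, $\cP_{n,\alpha_n}=\cP$ and $\est=0$ for all $n$ and all $\alpha_n\ge0$. A failure on such an instance cannot be cured by more data or by tuning $\alpha_n$.

\noindent\textbf{Model-based mirror ascent:} We study Algorithm 1 of \citet{hong2024} with the entropic mirror map. Starting from the uniform policy $\pi_0$, with step sizes $\eta_t>0$, it computes
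\begin{equation}\label{eq:moma}
P_t\in\operatorname*{arg\,min}_{P\in\cP_{n,\alpha_n}}V_P^{\pi_t},\qquad
\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\exp\big(\eta_tQ_{P_t}^{\pi_t}(s,a)\big)
\end{equation}
for $t=0,\dots,T-1$. Minimizers are assumed to exist, and all our results hold however ties are broken. Put
\[
\tau_t=\sum_{k<t}\eta_k,\qquad \eta_{\max}=\max_{t<T}\eta_t,\qquad \Delta_t=V_{P^*}^{\pi^\dagger}-V_{P^*}^{\pi_t}.
\]

\noindent\textbf{Output rules:} For $\ell\in[0,1]$, let $t(\ell)=\max\{t\le T:\tau_t\le\ell\tau_T\}$. With a constant step size this is $\lfloor\ell T\rfloor$. A \emph{weighting} is a Borel probability measure $w$ on $(0,1]$. It draws $\ell\sim w$ and returns $\pi_{t(\ell)}$. Let $U_\ell$ be the uniform distribution on $(0,\ell]$. With a constant step size, $w=U_1$ is the output rule in \eqref{eq:source}. The point mass at $1$ returns the last iterate $\pi_T$.

Let $\cM$ be the set of mixtures of the $U_\ell$, $\ell\in(0,1]$. These are exactly the weightings with a non-increasing density. With $\TV(w,\nu)=\sup_E|w(E)-\nu(E)|$, define
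\[
\operatorname{dist}(w)=\inf_{\nu\in\cM}\TV(w,\nu).
\]

\section{Steering model-based mirror ascent}\label{sec:steer}

The evaluation step in \eqref{eq:moma} judges a model only by the states that are reachable in that model. The improvement step trusts the selected model at every state. We exploit this difference. Each model in our class sends the learner to one of $N$ copies of a state. It improves the policy at that copy and moves the policy at all other copies in a direction of our choosing.

All our examples contain an absorbing state $\sg$ with reward $1$ and an absorbing state $\sbad$ with reward $0$. The \emph{lottery} $L(p)$ is an action with zero reward that leads to $\sg$ with probability $p$ and to $\sbad$ otherwise. Its $Q$ value is $Bp$.

\subsection{Policy evaluation: a class that reads a clock}

Fix an integer $N\ge2$, numbers $\kappa\in[\frac12,1)$, $\epsilon\in(0,1)$ and $x_1,x_2\in[0,1]$, and a continuous \emph{control} $\psi:[0,\infty]\to[-(1-\kappa),1-\kappa]$. The \emph{steering instance} has actions $\{1,2\}$ and the $N+5$ states $\so,\sclk,u_0,\dots,u_N,\sg,\sbad$. It starts at $\so$, and the reward is zero outside $\sg$. In every model:
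\begin{itemize}
\item at $\so$, action $1$ leads to $u_0$;
\item at $u_0$, the two actions are $L(x_1)$ and $L(x_2)$;
\item at the clock $\sclk$, the two actions are $L(1)$ and $L(0)$.
\end{itemize}
Let $q(\lambda)=\sigma(B\lambda)$, with $q(\infty)=1$. For $1\le i\le N$ and $\lambda\in[0,\infty]$, the model $P_{i,\lambda}$ has the following remaining transitions, where $\psi^\pm=\max\{\pm\psi,0\}$:
\begin{itemize}
\item at $u_i$, the actions are $L(\kappa)$ and $L(0)$;
\item at $u_j$ with $j\notin\{0,i\}$, they are $L(\kappa+\psi^+(\lambda))$ and $L(\kappa+\psi^-(\lambda))$;
\item at $\so$, action $2$ leads to $u_i$ with probability $1-\epsilon$, to $\sclk$ with probability $\epsilon(1-q(\lambda))$, to $\sg$ with probability $\epsilon\gamma q(\lambda)^2/2$, and to $\sbad$ otherwise.
\end{itemize}
In the true model $P^*$, each of $u_1,\dots,u_N$ has actions $L(\kappa)$ and $L(0)$. Action $2$ at $\so$ leads to a uniformly chosen one of these states with probability $1-\epsilon$, to $\sg$ with probability $\epsilon\gamma/2$, and to $\sbad$ otherwise.

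The class $\cP$ is the convex hull of $P^*$ and all the $P_{i,\lambda}$, which is compact. Both the behavior policy and $\pi^\dagger$ always take action $1$. The instance is therefore exact, with $C_{\pi^\dagger}=1$.

The branch of probability $\epsilon$ implements the quadratic scoring rule \citep{brier1950}. A model guesses the elapsed time $\lambda$, and a wrong guess raises its value. Pessimism thus selects the correct guess.

\subsection{Policy improvement: the induced dynamics}

Write $\pi_t(1\mid u_j)=p_{j,t}=\sigma(\theta_{j,t})$ and $\pi_t(2\mid\so)=\sigma(y_t)$. Let $h_t=q(\tau_t)-q(\tau_t)^2/2\in[0,\frac12]$, and define
\begin{gather*}
R_t=x_1p_{0,t}+x_2(1-p_{0,t}),\\
S_t=(1-\epsilon)\kappa\min_{1\le j\le N}p_{j,t}+\epsilon h_t,\qquad
S_t^*=\frac{(1-\epsilon)\kappa}{N}\sum_{j=1}^Np_{j,t}+\frac\epsilon2 .
\end{gather*}
In units of $\gamma B=\gamma^2H$, these are the value of action $1$ at $\so$ and the pessimistic and true values of action $2$.

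\begin{lemma}\label{lem:steer}
For any step sizes, $P_t=P_{i_t,\tau_t}$ for some $i_t\in\arg\min_{1\le j\le N}\theta_{j,t}$. Consequently,
\[
\theta_{j,t+1}-\theta_{j,t}=\begin{cases}B\eta_t\kappa,&j=i_t,\\ B\eta_t\psi(\tau_t),&j\notin\{0,i_t\},\end{cases}
\qquad y_{t+1}-y_t=\gamma B\eta_t(S_t-R_t).
\]
Moreover, $V_{P^*}^{\pi_t}=\gamma^2H\,[(1-\sigma(y_t))R_t+\sigma(y_t)S_t^*]$.
\end{lemma}

While the copies perform well, $y_t$ grows and the covered action becomes exponentially unlikely. The control can then ruin the copies long before the covered action recovers.

\section{Theoretical analysis}\label{sec:theory}

The proofs, including that of Lemma~\ref{lem:steer}, are in Appendix~\ref{app:proofs}. We begin with the upper bound that our examples match. It follows from the standard actor--critic decomposition \citep{xie2021,cheng2022} and the usual analysis of exponential weights \citep{cesa2006}.

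\begin{proposition}\label{prop:upper}
If $P^*\in\cP_{n,\alpha_n}$, then for all $t\le T$,
\[
\sum_{k<t}\eta_k\Delta_k\le\sum_{k<t}\eta_k\big(V_{P^*}^{\pi^\dagger}-V_{P_k}^{\pi_k}\big)
\le\frac{\gamma H^2}2C_{\pi^\dagger}\est\,\tau_t+H\log m+\frac{H^3}8\sum_{k<t}\eta_k^2 .
\]
In particular, for $\eta_t=H^{-1}\sqrt{8\log m/T}$,
\begin{equation}\label{eq:upper}
\frac1T\sum_{t<T}\Delta_t\le\underbrace{\frac{\gamma H^2}2C_{\pi^\dagger}\est}_{\mathrm{model\ error}}+\underbrace{H^2\sqrt{\frac{\log m}{2T}}}_{\mathrm{optimization\ error}} .
\end{equation}
\end{proposition}

\subsection{Which iterates can be returned}

The first two theorems use the following condition, which holds for the step sizes of \citet{hong2024}.

\begin{assumption}\label{ass:steps}
For each $T$, a deterministic sequence $\eta_0,\dots,\eta_{T-1}$ is given, which may depend on $T$. As $T\to\infty$, (a) $\tau_T\to\infty$ and (b) $\eta_{\max}\to0$.
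\end{assumption}

On an exact instance, Proposition~\ref{prop:upper} forces each running average of a limiting learning curve to be at least $V_{P^*}^{\pi^\dagger}$. Our first theorem is a converse.

\begin{theorem}[Learning curves]\label{thm:curve}
Suppose Assumption~\ref{ass:steps} holds. Let $x\in(0,1)$, and let $v:[0,1]\to(0,1)$ be continuous with $\int_0^\ell v>x\ell$ for all $\ell\in(0,1]$. There is a steering instance with $V_{P^*}^{\pi^\dagger}=\gamma^2Hx$ such that, along a sequence $T_1<T_2<\cdots$ of run lengths,
\[
V_{P^*}^{\pi_{t(\ell)}}\longrightarrow\gamma^2H\,v(\ell)\qquad\text{for every }\ell\in(0,1].
\]
\end{theorem}

The instance does not change with $T$. Its number of states depends only on $\max v$, and ten states suffice when $v<1/2$. Combining the theorem with a duality argument gives our main result.

\begin{theorem}[Weightings]\label{thm:weights}
Under Assumption~\ref{ass:steps}, every weighting $w$ satisfies
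\[
\gamma^2H\operatorname{dist}(w)\ \le\ \sup_{\text{exact instances}}\ \limsup_{T\to\infty}\ \E_{\ell\sim w}\Delta_{t(\ell)}\ \le\ H\operatorname{dist}(w).
\]
The supremum is zero if and only if $w$ has a non-increasing density. The lower bound needs only finite MDPs with two actions, a compact convex class, and $\pi^\dagger$ equal to the behavior policy.
\end{theorem}

Table~\ref{tab:rules} gives examples. A purely atomic weighting is singular to all of $\cM$, so its distance is $1$. If $w$ has a non-decreasing density that crosses $1$ at $\ell_0$, then $\operatorname{dist}(w)=\TV(w,U_1)$, because every $\nu\in\cM$ has $\nu((0,\ell_0])\ge\ell_0$. For instance, discarding the first half of the run can leave the output about $H/2$ worse than the behavior policy, for arbitrarily long runs.

\begin{table}[ht]
\centering
\caption{Worst-case asymptotic loss in units of $H$, up to the factor $\gamma^2$.}\label{tab:rules}
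\begin{tabular}{l|l|c}
\textbf{Output rule}&\textbf{Weighting}&$\operatorname{dist}(w)$\\\hline
Uniform mixture&density $1$&$0$\\
Linear weights&density $2\ell$&$1/4$\\
Discard an initial fraction $a$&uniform on $[a,1]$&$a$\\
Last iterate, or finitely many checkpoints&atomic&$1$
\end{tabular}
\end{table}

These examples use a comparator that is not optimal. If $\pi^\dagger$ is optimal, then $\Delta_t\ge0$, so every weighting with a bounded density inherits the guarantee of $U_1$. The last iterate fails even then, and no assumption on the step sizes is needed.

\begin{theorem}[Last iterate]\label{thm:last}
For every $T\ge1$ and all $\eta_0,\dots,\eta_{T-1}>0$, there is a steering instance with $20T+5$ states in which the behavior policy $\pi^\dagger$ is optimal and $\Delta_T\ge\gamma^2H/13$.
\end{theorem}

\subsection{The two error terms}

The next two theorems bound all iterates at once, and their instances do not depend on the step sizes. They therefore apply to adaptive step sizes and to any rule that selects or mixes iterates.

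\begin{theorem}[Optimization error]\label{thm:opt}
Let $m\ge3$ be odd, $T\ge1$ and $\beta\in(1/m,1/2]$. There is an exact instance with three states and three models, in which the behavior policy $\pi^\dagger$ is optimal, such that for all step sizes
\[
\min_{t\le T}\Delta_t\ge\gamma^2(1-\beta)^5\min\left\{H^2\sqrt{\frac{\log(\beta m)}{2T}},\ \frac{\beta^2H}2\right\}.
\]
\end{theorem}

Taking $\beta=1/2$ gives the order $\min\{H^2\sqrt{\log m/T},H\}$ for $\gamma\ge1/2$. Now let $\gamma\to1$, $m\to\infty$ and $H^2\log m/T\to0$, and let $\beta\to0$ slowly enough. The ratio of the lower bound to the optimization error in \eqref{eq:upper} then tends to $1$.

\begin{theorem}[Model error]\label{thm:model}
Let $m\ge2$, $C\ge1$, $n\ge CH^2$ and $\alpha_n\ge1/n$. There is an instance with five states, a one-parameter convex class and an optimal comparator with $C_{\pi^\dagger}=C$, for which the following holds with probability at least $0.9$. We have $P^*\in\cP_{n,\alpha_n}$ and $C\est=\frac1{25}\sqrt{C/n}$, and for all step sizes and all $t\ge0$,
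\[
\Delta_t\ge\frac{\gamma^2(1-1/m)}{4-3\gamma}\cdot\frac{\gamma H^2}2C\est .
\]
On the same event, every maximizer of $\min_{P\in\cP_{n,\alpha_n}}V_P^\pi$ has the optimal true value.
\end{theorem}

The first factor tends to $1$ as $\gamma\to1$ and $m\to\infty$, so the model error in \eqref{eq:upper} is sharp too. The theorem also shows that MoMA is statistically suboptimal in the horizon. Its error has order $H^2\sqrt{C/n}$, whereas pessimistic value iteration attains $H^{3/2}\sqrt{|\mathcal S|C/n}$ up to logarithms \citep{lishi2024}.

\section{Conclusion}\label{sec:conclusion}

The averaging in MoMA cannot be dropped or shifted toward late iterates, and the loss from doing so is a total variation distance. A user who wants a single policy should keep the iterate with the largest pessimistic value $V_{P_t}^{\pi_t}$. By the middle term of Proposition~\ref{prop:upper}, that iterate satisfies the bound in \eqref{eq:upper}.

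Our lower bounds concern the update \eqref{eq:moma} and do not restrict other ways of using the evaluation oracle. We have not treated the function approximation error of the practical algorithm of \citet{hong2024}. For short horizons, the factor $\gamma^2$ in Theorem~\ref{thm:weights} also leaves the exact constant open.

\newpage
\section*{Appendix}
\appendix

\section{Further discussions}\label{app:discussion}

\subsection{Comparisons with existing works: the returned iterate}

\citet{kitamura2026} show that projected subgradient descent can miss the robust optimum for general uncertainty sets, and that approximating this optimum is NP-hard. Our benchmark is much weaker. It is the behavior policy, which the uniform mixture provably matches on the same instances. \citet{liwei2026} construct a mirror map for which the policies of mirror descent fail to converge in a fixed MDP. Our examples use the ordinary entropy, and the values themselves collapse.

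For convex problems, the last iterate under standard step sizes loses only a logarithmic factor \citep{harvey2019}. In games, \citet{andrade2021} show that replicator dynamics can approximate very general dynamical systems. \citet{cai2024} trace slow last-iterate convergence to the long memory of regularized learners, a property that we also use at the state $\so$. In our setting the opponent does not learn. It must return an exact minimizer over a fixed convex set that contains the truth.

\subsection{Comparisons with existing works: the error terms}

The constant in \eqref{eq:upper} is that of exponential weights, whose tightness for prediction with experts is classical \citep{cesa2006}. The alternating signs in the proof of Theorem~\ref{thm:opt} are related to the adversaries of \citet{gravin2017}. Here they come from exact pessimistic evaluation over three fixed models, they affect every iterate, and a self-loop multiplies their cost by $H$. For adversarial MDPs with known dynamics, \citet{schlisselberg2026} obtain horizon dependence $H^{3/2}$ with variance-aware policy optimization. Theorem~\ref{thm:opt} shows that no choice of step sizes gives this improvement for \eqref{eq:moma}.

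\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

Write $V_k(s)=V_{P_k}^{\pi_k}(s)$, $A_k=Q_{P_k}^{\pi_k}-V_k$ and $d=d_{P^*}^{\pi^\dagger}$. Telescoping $V_k$ along trajectories of $\pi^\dagger$ in $P^*$ gives
\[
V_{P^*}^{\pi^\dagger}-V_{P_k}^{\pi_k}=H\,\E_d[r+\gamma P^*V_k-V_k]=H\,\E_dA_k+\gamma H\,\E_d[(P^*-P_k)V_k].
\]
Since $0\le V_k\le H$, we have $|(P^*-P_k)V_k|\le\frac H2\|P^*-P_k\|_1$ at each state-action pair. The last term is therefore at most $\frac{\gamma H^2}2C_{\pi^\dagger}\est$. By \eqref{eq:moma} and Hoeffding's lemma,
\[
\eta_kA_k(s,a)-\log\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}=\log\E_{a'\sim\pi_k(\cdot\mid s)}e^{\eta_kA_k(s,a')}\le\frac{\eta_k^2H^2}8 .
\]
Summing over $k<t$ and using $\pi_t/\pi_0\le m$ proves the second inequality. The first holds because $V_{P_k}^{\pi_k}\le V_{P^*}^{\pi_k}$. Substituting the step size gives \eqref{eq:upper}. \qed

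\subsection{Proof of Lemma~\ref{lem:steer}}

The $Q$ values at $\sclk$ are $B$ and $0$ in every model, so $\pi_t(1\mid\sclk)=q(\tau_t)$. Also $Q_P^{\pi_t}(\so,1)=\gamma BR_t$ in every model. As $\pi_t(2\mid\so)>0$, the evaluation step minimizes $Q_P^{\pi_t}(\so,2)$.

Write $P\in\cP$ as a finite convex combination of the generating models, with positive weights. Assign $\lambda=\infty$ to $P^*$, and let $\E$ denote the average under these weights. For $1\le j\le N$, put $\omega_j=P(u_j\mid\so,2)/(1-\epsilon)$ and $f_j=V_P^{\pi_t}(u_j)/B$. Then $\sum_j\omega_j=1$ and
\begin{align*}
\frac{Q_P^{\pi_t}(\so,2)}{\gamma B}
&=(1-\epsilon)\sum_j\omega_jf_j+\epsilon\,\E\Big[(1-q(\lambda))q(\tau_t)+\tfrac12q(\lambda)^2\Big]\\
&=(1-\epsilon)\sum_j\omega_jf_j+\epsilon h_t+\frac\epsilon2\,\E\big(q(\lambda)-q(\tau_t)\big)^2 .
\end{align*}
The number $f_j$ is the average of its values under the generators. Under $P^*$ and $P_{j,\lambda}$ this value is $\kappa p_{j,t}$. Under $P_{i,\lambda}$ with $i\ne j$ it is at least $\kappa>\kappa p_{j,t}$. Hence the display is at least $S_t$, and $P_{i,\tau_t}$ attains $S_t$ when $i$ minimizes $p_{i,t}$.

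Suppose that $P$ attains $S_t$. Since $q$ is injective, all its generators have $\lambda=\tau_t$, which excludes $P^*$. If two indices $i\ne i'$ occurred, then $\omega_i>0$ and $f_i>\kappa p_{i,t}$, and the inequality would be strict. So $P=P_{i,\tau_t}$, and $i$ must minimize $p_{i,t}$. The recursions follow from \eqref{eq:moma} and $\psi^+-\psi^-=\psi$. The true value follows from the definition of $P^*$. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}

\paragraph{The instance.} Take $x_1=x_2=x$, so that $R_t=x$ and $V_{P^*}^{\pi^\dagger}=\gamma^2Hx$. Choose $\kappa\in[\frac12,1)$ with $\kappa>\max v$, and let $N=1+\lceil2/(1-\kappa)\rceil$. Choose $\epsilon$ so small that the range of $v$ lies in the range of
\[
F(\theta)=(1-\epsilon)\kappa\sigma(\theta)+\epsilon/2 .
\]
Then $\phi=F^{-1}\circ v$ is continuous. For $k\ge1$, take a smooth $\phi_k$ supported in $[1/(2k),2]$ with $|\phi_k-\phi|\le1/k$ on $[1/k,1]$. By Assumption~\ref{ass:steps}(a), we can choose increasing run lengths $T_k$ whose total step sizes $\Lambda_k$ satisfy
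\[
\Lambda_k>4k\Lambda_{k-1},\qquad \frac1{\Lambda_k}\int|\phi_k''|\le2^{-k}\frac BN,
\]
where $\Lambda_0=0$. Put $\Theta(\lambda)=\sum_k\phi_k(\lambda/\Lambda_k)$. The summands have disjoint supports, so $\Theta$ is smooth and vanishes near $0$. Moreover $\int|\Theta''|\le B/N$, $|\Theta'|\le B/N$, and $\Theta'(\lambda)\to0$ as $\lambda\to\infty$. Define
\[
\psi(\lambda)=\frac{N\Theta'(\lambda)/B-\kappa}{N-1}.
\]
This function is continuous on $[0,\infty]$ and satisfies $|\psi|\le2/(N-1)\le1-\kappa$. It is therefore a valid control.

\paragraph{The copies follow $\Theta$.} Consider any run. By Lemma~\ref{lem:steer}, the mean $\bar\theta_t=\frac1N\sum_{j=1}^N\theta_{j,t}$ has increments $\eta_t\Theta'(\tau_t)$. Comparing this Riemann sum with its integral gives
\[
|\bar\theta_t-\Theta(\tau_t)|\le\eta_{\max}\int|\Theta''|\le B\eta_{\max}.
\]
Up to a common shift, each step adds $B\eta_t(\kappa-\psi(\tau_t))\in[0,B\eta_{\max}]$ to a smallest one of $\theta_{1,t},\dots,\theta_{N,t}$. By induction, any two of these numbers differ by at most $B\eta_{\max}$. Since also $|\tau_{t(\ell)}-\ell\tau_T|\le\eta_{\max}$, we obtain
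\[
|\theta_{j,t(\ell)}-\Theta(\ell\tau_T)|\le3B\eta_{\max}\qquad(1\le j\le N).
\]

Fix $\ell\in(0,1]$ and let $T=T_k$ with $k\to\infty$. For $k\ge1/\ell$ we have $\Theta(\ell\tau_T)=\phi_k(\ell)$. Hence $\theta_{j,t(\ell)}\to\phi(\ell)$ by Assumption~\ref{ass:steps}(b). Also $\tau_{t(\ell)}\to\infty$, so $h_{t(\ell)}\to1/2$. Thus both $S_{t(\ell)}$ and $S^*_{t(\ell)}$ converge to $F(\phi(\ell))=v(\ell)$.

\paragraph{The covered action is abandoned.} By Lemma~\ref{lem:steer} and bounded convergence,
\[
\frac{y_{t(\ell)}}{\gamma B\tau_T}=\int_0^{\tau_{t(\ell)}/\tau_T}\big(S_{t(\ell')}-x\big)\,d\ell'\longrightarrow\int_0^\ell(v-x)>0 .
\]
So $\sigma(y_{t(\ell)})\to1$, and the formula for $V_{P^*}^{\pi_t}$ in Lemma~\ref{lem:steer} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:weights}}

\paragraph{Upper bound.} Fix an exact instance and let $G(\ell)=\int_0^\ell\Delta_{t(\ell')}\,d\ell'$. This function is linear between the points $\tau_t/\tau_T$, where it equals $\tau_T^{-1}\sum_{k<t}\eta_k\Delta_k$. By Proposition~\ref{prop:upper}, for all $\ell\in[0,1]$,
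\[
G(\ell)\le\delta_T:=\frac{H\log m}{\tau_T}+\frac{H^3\eta_{\max}}8,\qquad\text{and }\delta_T\to0 .
\]
Let $\nu=\int U_\ell\,\chi(d\ell)\in\cM$. All the $\Delta_t$ lie in an interval of length $H$, so
\[
\E_{\ell\sim w}\Delta_{t(\ell)}\le H\,\TV(w,\nu)+\int\min\{H,\delta_T/\ell\}\,\chi(d\ell).
\]
The integral tends to zero by dominated convergence. Now take the infimum over $\nu$.

\paragraph{Lower bound.} Fix $\delta>0$. By Lemma~\ref{lem:dual}, some continuous $v:[0,1]\to[0,1]$ satisfies
\[
\inf_{0<\ell\le1}\frac1\ell\int_0^\ell v-\int v\,dw>\operatorname{dist}(w)-\delta .
\]
Shrinking $v$ slightly toward $1/2$ preserves this inequality and puts its range inside $(0,1)$. Choose $x\in(0,1)$ strictly below the infimum, with $x-\int v\,dw>\operatorname{dist}(w)-\delta$. On the instance of Theorem~\ref{thm:curve}, bounded convergence gives
\[
\E_{\ell\sim w}\Delta_{t(\ell)}\longrightarrow\gamma^2H\Big(x-\int v\,dw\Big)
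\]
along $T_k$. Let $\delta\to0$. Finally, Lemma~\ref{lem:dual} shows that the infimum defining $\operatorname{dist}(w)$ is attained, so it vanishes exactly when $w\in\cM$. \qed

\subsection{Proof of Theorem~\ref{thm:last}}

Take $N=20T$, $\kappa=x_1=1/2$, $x_2=0$ and $\epsilon=0.01/(1+B\tau_T)$. Under $P^*$, no policy obtains more than $\gamma^2H/2$ from either action at $\so$. The policy $\pi^\dagger$ attains this value, so it is optimal. Put
\[
\vartheta_t=\frac B2\min\{\tau_t,\tau_T-\tau_t\}.
\]
Since $|\vartheta_{t+1}-\vartheta_t|\le B\eta_t/2$, there is a continuous control with values in $[-\frac12,\frac12]$ such that $B\eta_t\psi(\tau_t)=\vartheta_{t+1}-\vartheta_t$ for all $t<T$.

By Lemma~\ref{lem:steer}, $\theta_{j,t}\ge\vartheta_t$ for $1\le j\le N$, with equality unless $j\in\{i_0,\dots,i_{t-1}\}$. Also $\theta_{0,t}=B\tau_t/2$. Therefore
\[
R_t-S_t\le\tfrac12\big[\sigma(B\tau_t/2)-\sigma(\vartheta_t)\big]+\epsilon .
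\]
If $\tau_t\le\tau_T/2$, the bracket is zero. Otherwise $\vartheta_t-\vartheta_{t+1}=B\eta_t/2$, and since $1-\sigma$ is decreasing,
\[
\frac{B\eta_t}2\big[\sigma(B\tau_t/2)-\sigma(\vartheta_t)\big]\le\int_{\vartheta_{t+1}}^{\vartheta_t}(1-\sigma).
\]
These intervals lie in $[0,\infty)$ and have disjoint interiors, and $\int_0^\infty(1-\sigma)=\log2$. Hence $-y_T\le\log2+0.01$, which gives $\sigma(y_T)\ge0.33$.

As $\vartheta_T=0$, at least $0.95N$ copies have $p_{j,T}=1/2$. Thus $\frac12-S_T^*\ge0.99\cdot0.95/4$. Since $R_T\le1/2$,
\[
\Delta_T\ge\gamma^2H\cdot\frac{0.33\cdot0.99\cdot0.95}4>\frac{\gamma^2H}{13}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

\paragraph{The instance.} Let
\[
\zeta=\min\Big\{(1-\beta)\sqrt{2\log(\beta m)/T},\ \beta^2/H\Big\},\qquad
\delta=\tfrac12\gamma(1-\beta)^2B\zeta\le\gamma/2 .
\]
The states are $\so,\sg,\sbad$, and the process starts at $\so$. There, action $0$ earns $\gamma/2+\delta$ and returns to $\so$ in every model. The other actions are \emph{exits}, divided into two equal groups labelled $+$ and $-$. In the model $P^\xi$, $\xi\in\{-1,1\}$, an exit labelled $\pm$ is $L((1\pm\xi)/2)$. In $P^*$, every exit is $L(1/2+\beta\delta/\gamma)$ and has value $B/2+\beta H\delta$. The class is $\{P^{-1},P^{1},P^*\}$.

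The behavior policy $\pi^\dagger$ always takes action $0$. Its value $B/2+H\delta$ is optimal, and the instance is exact. With $p_t=\pi_t(0\mid\so)$, the Bellman equation gives
\begin{equation}\label{eq:gap}
\Delta_t=\frac{1-p_t}{1-\gamma p_t}(1-\beta)H\delta .
\end{equation}

\paragraph{The dynamics.} We show inductively that $\pi_t(\cdot\mid\so)$ is proportional to $e^{y_t}$ on action $0$ and to $e^{\pm z_t}$ on each exit labelled $\pm$, starting from $y_0=z_0=0$. The value of such a policy is strictly increasing in the mean value of an exit. This mean is $\frac B2(1+\xi\tanh z_t)$ under $P^\xi$ and exceeds $B/2$ under $P^*$. Hence $P_t=P^{\xi_t}$ with $\xi_tz_t=-|z_t|$. The Bellman equation yields
\[
W_t:=Q_{P_t}^{\pi_t}(\so,0)-\frac B2=\frac{\delta-\gamma(1-p_t)\frac B2\tanh|z_t|}{1-\gamma p_t}.
\]
With $a_t=\eta_tB/2$, the update is $y_{t+1}=y_t+\eta_tW_t$ and $z_{t+1}=z_t+a_t\xi_t$. This preserves the form of the policy, and $|z_{t+1}|=\big||z_t|-a_t\big|$.

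\paragraph{The covered action stays unlikely.} We claim that $p_t\le\beta$ for all $t\le T$. This holds for $t=0$. Suppose it holds for all $k<t$. For these $k$,
\[
y_{k+1}-y_k\le\eta_k\Big[\frac\delta{1-\beta}-\gamma(1-\beta)\frac B2\tanh|z_k|\Big]=\gamma(1-\beta)\,a_k(\zeta-\tanh|z_k|).
\]
Apply Lemma~\ref{lem:cosh} and sum over $k<t$. The $\log\cosh$ terms telescope, leaving
\[
y_t\le\log\cosh z_t+\frac{T\zeta^2}{2(1-\beta)^2}\le\log\cosh z_t+\log(\beta m).
\]
Since $\beta>1/m$,
\[
\frac{p_t}{1-p_t}=\frac{e^{y_t}}{(m-1)\cosh z_t}\le\frac{\beta m}{m-1}\le\frac\beta{1-\beta},
\]
which proves the claim. By \eqref{eq:gap}, $\Delta_t\ge(1-\beta)^2H\delta=\frac12\gamma^2(1-\beta)^4H^2\zeta$. Substituting $\zeta$ gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:model}}

\paragraph{The instance.} Let $\zeta=\frac1{25}\sqrt{C/n}\le\frac1{25H}$ and $\delta=\frac12\gamma B\zeta(1-1/m)\le1/2$. The states are $\so,s_+,s_-,\sg,\sbad$, and the process starts at $\so$. The class is $\{P^\xi:\xi\in[-1,1]\}$, with $P^*=P^0$. Under $P^\xi$:
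\begin{itemize}
\item at $\so$, $s_+$ and $s_-$, action $0$ earns $\gamma/2+\delta$ and leads to $s_\pm$ with probability $(1\mp\zeta\xi)/2$;
\item every other action is $L(0)$ at $\so$ and $L((1\pm\xi)/2)$ at $s_\pm$.
\end{itemize}
The comparator always takes action $0$. It has value $B/2+H\delta$ in every model and is optimal in $P^*$. This proves the last assertion of the theorem whenever $P^*\in\cP_{n,\alpha_n}$. The behavior policy takes action $0$ with probability $1/C$ at $\so$ and with probability $1$ elsewhere, so $C_{\pi^\dagger}=C$.

\paragraph{The confidence set.} Let $n_\pm$ count the observed transitions into $s_\pm$. Then $\E(n_++n_-)=n/C$ and $\E|n_+-n_-|\le\sqrt{n/C}$. The log-likelihood ratio of $P^\xi$ to $P^0$ is $n_+\log(1-\zeta\xi)+n_-\log(1+\zeta\xi)$. Using $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, we get
\[
\E\sup_\xi n\,\mathcal E_n(P^\xi)\le2\big(\zeta\sqrt{n/C}+\zeta^2n/C\big)<0.1 .
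\]
By Markov's inequality, the confidence set is the whole class with probability at least $0.9$. We work on this event, where $\est=\zeta/C$.

\paragraph{The dynamics.} For a policy $\pi$, let $e_\pm=1-\pi(0\mid s_\pm)$. Under $P^\xi$, action $0$ has the same $Q$ value $B/2+W(\xi)$ at $\so$, $s_+$ and $s_-$. The Bellman equation reads
\begin{equation}\label{eq:W}
\Big(1-\gamma\sum_\pm\frac{1\mp\zeta\xi}2(1-e_\pm)\Big)W(\xi)=\delta+\frac{\gamma B}4\Big[\xi(e_+-e_-)-\zeta\xi^2(e_++e_-)\Big].
\end{equation}
The factor on the left is positive. Since $V_{P^\xi}^\pi=\pi(0\mid\so)(B/2+W(\xi))$, the evaluation step minimizes $W$. For one of $\xi=\pm1$, the bracket in \eqref{eq:W} equals $-|e_+-e_-|-\zeta(e_++e_-)\le-2\zeta\max\{e_+,e_-\}$. So the minimum of $W$ is nonpositive whenever $\max\{e_+,e_-\}\ge1-1/m$.

Let $y_{\pm,t}$ be the log ratio of the probability of action $0$ to that of any other single action at $s_\pm$. If the selected model is $P^{\xi_t}$ and the minimum is $W_t$, then
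\[
y_{\pm,t+1}=y_{\pm,t}+\eta_t(W_t\mp\xi_tB/2).
\]
Suppose that $y_{+,t}+y_{-,t}\le0$, as is true for $t=0$. Then one of the two terms is nonpositive, so $\max\{e_+,e_-\}\ge1-1/m$ and $W_t\le0$. The sum changes by $2\eta_tW_t$ and remains nonpositive.

Thus $\bar e=(e_++e_-)/2\ge1/4$ at every iterate. By \eqref{eq:W} with $\xi=0$,
\[
\Delta_t\ge H\delta-W(0)=H\delta\,\frac{\gamma\bar e}{1-\gamma+\gamma\bar e}\ge\frac{\gamma H\delta}{4-3\gamma}.
\]
Substituting $\delta$ and $\zeta=C\est$ gives the stated bound. \qed

\section{Supporting lemmas}

\begin{lemma}\label{lem:dual}
For every weighting $w$, the infimum defining $\operatorname{dist}(w)$ is attained, and
\[
\operatorname{dist}(w)=\sup_v\Big\{\inf_{0<\ell\le1}\frac1\ell\int_0^\ell v-\int v\,dw\Big\},
\]
where $v$ ranges over the continuous functions from $[0,1]$ to $[0,1]$.
\end{lemma}

\begin{proof}
Let $U_0$ be the point mass at $0$. For continuous $v$, the map $\ell\mapsto\int v\,dU_\ell$ is continuous on $[0,1]$. For a probability measure $\chi$ on $[0,1]$, put $\nu_\chi=\int U_\ell\,\chi(d\ell)$. The right side of the lemma equals $\sup_v\min_\chi\int v\,d(\nu_\chi-w)$.

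The minimax theorem of \citet{sion1958} allows the two operations to be exchanged for a separately continuous, separately affine function on a product of convex sets, one of which is compact. Here the measures $\chi$ form a compact set under weak convergence. For two Borel probability measures on $[0,1]$, the supremum over $v$ of the difference of their integrals is their total variation distance. The right side therefore equals $\min_\chi\TV(\nu_\chi,w)$, which is at most $\operatorname{dist}(w)$.

Write a minimizer as $\nu_\chi=aU_0+\nu'$, where $a=\chi(\{0\})$. Then $\nu=aU_1+\nu'$ belongs to $\cM$. Since $w(\{0\})=0$,
\[
\TV(\nu_\chi,w)=(w-\nu')^+([0,1])\ge(w-\nu)^+([0,1])=\TV(\nu,w)\ge\operatorname{dist}(w).
\]
Equality holds throughout, which proves both claims.
\end{proof}

\begin{lemma}\label{lem:cosh}
Let $0<\beta\le1/2$ and $0<\zeta\le\beta^2$. For all $z,a\ge0$,
\[
a(\zeta-\tanh z)\le(1-\beta)\big[\log\cosh(z-a)-\log\cosh z\big]+\frac{\zeta^2}{2(1-\beta)^2}.
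\]
\end{lemma}

\begin{proof}
Put $u=\tanh z$ and $K(a)=\log\cosh(z-a)-\log\cosh z+au$. By convexity, $K\ge0$. The claim is equivalent to
\[
a(\zeta-\beta u)-(1-\beta)K(a)\le\frac{\zeta^2}{2(1-\beta)^2}.
\]
If $u\ge\beta$, the left side is nonpositive. Suppose that $u<\beta$, and put $\zeta'=\zeta/(1-\beta)\le\beta$. The derivative $K'(a)=u-\tanh(z-a)$ is strictly increasing, with $K'(0)=0$. For $0\le y\le\zeta'$,
\[
(K')^{-1}(y)=\operatorname{artanh}u-\operatorname{artanh}(u-y)\le\frac y{1-\beta^2},
\]
because both arguments lie in $[-\beta,\beta]$. Young's inequality gives
\[
a\zeta'-K(a)\le\int_0^{\zeta'}(K')^{-1}(y)\,dy\le\frac{\zeta'^2}{2(1-\beta^2)}.
\]
Multiply by $1-\beta$, and use $u\ge0$ and $1-\beta^2\ge1-\beta$.
\end{proof}

\end{document}
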